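# A SHORT PROOF OF THE SECOND ORDER MULTIPLIERS RULE FOR DIFFERENTIABLE MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – The second order John type multipliers rule of Bigi and Castellani is given a short elementary proof. The rule concerns finite dimensional multiobjective problems with inequality and equality constraints and twice differentiable data; no constraint qualification is assumed. The multipliers are obtained by minimizing a penalty function centred at the given descent direction, without any implicit function theorem, separation argument or theorem of the alternative. The corresponding condition on linear systems and, under constraint qualifications, a Karush–Kuhn–Tucker type rule are then deduced.

**Keywords:** Second order necessary optimality conditions, descent directions, John multipliers, penalty functions.

## 1. INTRODUCTION

Second order necessary conditions serve to discard stationary points which are not optimal. In the absence of regularity assumptions, they associate with each descent direction a vector of John multipliers whose Lagrangian has nonnegative curvature in that direction. For scalar problems this result is classical [4, 8]. Bigi and Castellani [6, Theorem 4.2] proved it for twice differentiable multiobjective problems with inequality and equality constraints. This paper aims to give a simpler proof of their multipliers rule, at its full strength.

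The usual proof has three parts. The case of linearly dependent equality gradients is set aside. In the remaining case, a theorem of implicit function or Lyusternik type corrects a parabola so that it satisfies the equality constraints, which shows that a certain linear system is impossible. Finally, duality turns this impossibility into multipliers. In [6] the second part rests on a theorem of Ward [17] and the third on a nonhomogeneous Motzkin theorem.

For first order conditions, penalty functions have long been known to avoid the implicit function theorem; see Beltrami [3], McShane [15] and the more recent proofs in [7, 9]. They have also been used for second order conditions, notably in Arutyunov's finer theory of abnormal points [1]. The work closest to ours is that of Gfrerer [12, 13], who derives second order conditions from criteria for directional metric subregularity, using generalized differentiation. The idea of extracting second order information from first order conditions at points approaching the solution along a direction is present there, and a cubic perturbation of the objective occurs in [13]. We also borrow a device used by Clarke [10]: the optimal value is shifted so that the residual of the resulting system cannot vanish. An approach through Kakutani's theorem has been proposed in [14]; see, however, Example 3.1.

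Our contribution is a choice of penalty function for which these ideas reduce to a few lines of calculus. Its quadratic term is centred at the descent direction, and is scaled so that a single stationarity equation yields both the first and the second order condition. The only tools are compactness, Fermat's rule and Taylor's formula. None of the three parts of the usual proof is needed, nor any variational principle or regularity theory.

After fixing the notation, we prove the multipliers rule in Section 3. Then, in Section 4, we deduce from it the condition on linear systems which precedes it in [6], and we consider two constraint qualifications ensuring that some objective function has a nonzero multiplier.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and denote scalar and matrix products by juxtaposition, without distinguishing rows from columns. Inequalities between vectors are meant componentwise.

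Let $f:\mathbb R^n\to\mathbb R^\ell$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ have components indexed by $J$, $I^-$ and $I^o$, respectively; the last two sets may be empty. Consider the problem

$$\min\nolimits_{\operatorname{int}\mathbb R^\ell_+} f(x)\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n: g(x)\le 0,\ h(x)=0\}. \tag{1}$$

A point $\bar x\in X$ is a *local vector minimum point* of (1) iff no $x\in X$ close enough to $\bar x$ satisfies $f_j(x)<f_j(\bar x)$ for all $j\in J$. Let $I^-(\bar x):=\{i\in I^-:g_i(\bar x)=0\}$. As in [6], the set $D(\bar x)$ of *descent directions* consists of those $d\in\mathbb R^n$ for which

$$\nabla f(\bar x)d\le0,\qquad \nabla g_i(\bar x)d\le 0\quad (i\in I^-(\bar x)),\qquad \nabla h(\bar x)d=0.$$

Throughout the paper, $F:=(f,g,h)$ is assumed to be differentiable near $\bar x$ and twice Fréchet differentiable at $\bar x$. Hence, as $u\to0$,

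$$\nabla F(\bar x+u)=\nabla F(\bar x)+O(\|u\|), \tag{2}$$

$$F(\bar x+u)=F(\bar x)+\nabla F(\bar x)u+\tfrac12\nabla^2F(\bar x)(u,u)+o(\|u\|^2). \tag{3}$$

Set

$$K:=\{(a,b,c)\in\mathbb R^\ell\times\mathbb R^p\times\mathbb R^q:\ a\le0,\ b\le0,\ c=0\}.$$

Given $y=(a,b,c)$, let $y^+$ be the vector obtained by replacing the negative components of $a$ and $b$ with zero and leaving $c$ unchanged. Then $\|y^+\|$ is the distance from $y$ to $K$, and

$$y^+y=\|y^+\|^2,\qquad y^+k\le0\quad\forall k\in K. \tag{4}$$

Since $\max\{s,0\}^2$ has derivative $2\max\{s,0\}$, the function $y\mapsto\|y^+\|$ is differentiable outside $K$, with gradient $y^+/\|y^+\|$.

## 3. THE JOHN TYPE MULTIPLIERS RULE

The following result is Theorem 4.2 of [6].

THEOREM 3.1: *Let $\bar x$ be a local vector minimum point of (1) and let $d\in D(\bar x)$. Then there are $\theta\in\mathbb R^\ell_+$, $\lambda\in\mathbb R^p_+$ and $\mu\in\mathbb R^q$, not all zero, satisfying*

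(i) $\displaystyle\sum_{j\in J}\theta_j\nabla f_j(\bar x)+\sum_{i\in I^-}\lambda_i\nabla g_i(\bar x)+\sum_{i\in I^o}\mu_i\nabla h_i(\bar x)=0$;

(ii) $\displaystyle\Big(\sum_{j\in J}\theta_j\nabla^2 f_j(\bar x)+\sum_{i\in I^-}\lambda_i\nabla^2 g_i(\bar x)+\sum_{i\in I^o}\mu_i\nabla^2 h_i(\bar x)\Big)(d,d)\ge0$;

(iii) $\lambda_ig_i(\bar x)=0$ *for all* $i\in I^-$;

(iv) $\theta_j\nabla f_j(\bar x)d=0$ *for all* $j\in J$, *and* $\lambda_i\nabla g_i(\bar x)d=0$ *for all* $i\in I^-$.

*Proof:* We may suppose $\bar x=0$ and $f(0)=0$. The inactive constraints hold near $0$, so we discard them and give them zero multipliers; this settles (iii). Now $F(0)=0$, and $A:=\nabla F(0)$ satisfies $Ad\in K$. Let $e\in\mathbb R^{\ell+p+q}$ have its first $\ell$ components equal to $1$ and the others equal to $0$.

For small $t>0$, let $v_t$ minimize the continuous function

$$P_t(v):=\big\|\big(F(tv)+t^3e\big)^+\big\|+\frac t2\,\|v-d\|^2$$

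on the ball $\|v-d\|\le1$. Since $tAd\in K$, formula (3) gives

$$\frac t2\,\|v_t-d\|^2\le P_t(d)\le\|F(td)+t^3e-tAd\|=O(t^2).$$

Thus $v_t\to d$ as $t\downarrow0$, and $v_t$ is interior to the ball for small $t$.

Moreover, $y_t:=F(tv_t)+t^3e\notin K$ for small $t$: otherwise $tv_t$ would be feasible with $f_j(tv_t)\le-t^3$ for all $j$, contrary to optimality. Therefore, the unit vector $\xi_t:=y_t^+/\|y_t^+\|$ is well defined, and Fermat's rule $\nabla P_t(v_t)=0$ reads $\xi_t\nabla F(tv_t)=d-v_t$. By (2),

$$\xi_tA=d-v_t+O(t). \tag{5}$$

Since $\xi_tAd\le0$ by (4), and $v_t\to d$, it follows that

$$\xi_tAv_t\le\xi_tA(v_t-d)=-\|v_t-d\|^2+o(t)\le o(t).$$

Together with (4) and (3), this yields

$$0<\xi_ty_t=t\,\xi_tAv_t+\frac{t^2}2\,\xi_t\nabla^2F(0)(v_t,v_t)+o(t^2)\le\frac{t^2}2\,\xi_t\nabla^2F(0)(d,d)+o(t^2). \tag{6}$$

Along some sequence $t\downarrow0$, the vectors $\xi_t$ converge to a unit vector $\xi=(\theta,\lambda,\mu)$, with $\theta\ge0$ and $\lambda\ge0$. In the limit, (5) gives (i), and (6) divided by $t^2$ gives (ii). Finally, $0=\xi Ad$ is the sum of the nonpositive numbers $\theta_j\nabla f_j(0)d$ and $\lambda_i\nabla g_i(0)d$, so each of them vanishes. This is (iv). $\square$

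The penalty function has to depend on $d$, since the multipliers do. This well known fact is illustrated by the following variant of an example of Ben-Tal [4].

*Example 3.1:* Let $f(x):=(x_1x_2,\,x_2x_3,\,x_3x_1)$ on $\mathbb R^3$, with no active constraints. The product of the three components is a square, so they cannot all be negative, and $\bar x=0$ is a vector minimum point. Here $D(0)=\mathbb R^3$. For every $\theta\ne0$, the symmetric matrix $\sum_j\theta_j\nabla^2f_j(0)$ is nonzero and has zero trace, hence it has a negative eigenvalue. Thus no single multiplier satisfies (ii) for all descent directions. In particular, the version with a single multiplier stated in [14, Theorem 4] does not hold in general.

## 4. LINEAR SYSTEMS AND CONSTRAINT QUALIFICATIONS

In [6] the multipliers rule is derived from the impossibility of a linear system. The reverse implication needs no theorem of the alternative, so we also obtain an elementary proof of [6, Theorem 4.1]. Set

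$$J(\bar x,d):=\{j\in J:\nabla f_j(\bar x)d=0\},\qquad I^-(\bar x,d):=\{i\in I^-(\bar x):\nabla g_i(\bar x)d=0\}.$$

THEOREM 4.1: *Let $\bar x$ be a local vector minimum point of (1) at which the gradients $\nabla h_i(\bar x)$, $i\in I^o$, are linearly independent, and let $d\in D(\bar x)$. Then no $w\in\mathbb R^n$ satisfies*

$$\begin{cases}\nabla f_j(\bar x)w+\nabla^2f_j(\bar x)(d,d)<0,& j\in J(\bar x,d),\\ \nabla g_i(\bar x)w+\nabla^2g_i(\bar x)(d,d)<0,& i\in I^-(\bar x,d),\\ \nabla h_i(\bar x)w+\nabla^2h_i(\bar x)(d,d)=0,& i\in I^o.\end{cases} \tag{7}$$

*Proof:* Take $\xi=(\theta,\lambda,\mu)$ from Theorem 3.1. By (i) and linear independence, $(\theta,\lambda)\ne0$. By (iii) and (iv), the positive components of $\theta$ and $\lambda$ have indices in $J(\bar x,d)$ and $I^-(\bar x,d)$. Hence a solution of (7) would satisfy

$$\xi\nabla F(\bar x)w+\xi\nabla^2F(\bar x)(d,d)<0,$$

contradicting (i) and (ii). $\square$

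*Remark 4.1:* The starting point of [6], its Theorem 3.1, concerns an arbitrary feasible set $X$. It says that, at a local vector minimum point with $\nabla f(\bar x)d\le0$, the first group of inequalities in (7) fails whenever there are feasible points $x_k=\bar x+t_kd+\frac12t_k^2w_k$ with $t_k\downarrow0$ and $w_k\to w$. We have not used this statement. As in [6], it is a direct consequence of Taylor's formula: those inequalities would make

$$f_j(x_k)-f_j(\bar x)=t_k\nabla f_j(\bar x)d+\tfrac12t_k^2\big[\nabla f_j(\bar x)w+\nabla^2f_j(\bar x)(d,d)\big]+o(t_k^2)$$

negative for all $j\in J$ and all large $k$. The substantial step in that approach is the construction of the feasible points $x_k$, which the proof in Section 3 avoids.

We also recover the Karush–Kuhn–Tucker type rule in two familiar situations. The second uses the signs of the constraints at the penalized minimizers, as in [5]; see [2] for directional conditions of this kind.

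THEOREM 4.2: *Let $\bar x$ be a local vector minimum point of (1) and let $d\in D(\bar x)$. The multipliers in Theorem 3.1 can be chosen with $\theta\ne0$ under either of the following assumptions:*

(a) *the gradients $\nabla h_i(\bar x)$, $i\in I^o$, are linearly independent and the last two groups of relations in (7) have a common solution;*

(b) *$h$ is affine and $g_i$ is concave for each $i\in I^-(\bar x)$.*

*Proof:* Keep the notation of the proof of Theorem 3.1, and suppose that the limit $\xi$ has $\theta=0$.

Under (a), the argument of Theorem 4.1 gives a contradiction, since the first group of inequalities in (7) now has zero weight.

Under (b), the function $\varphi:=\lambda g+\mu h$ is concave, with $\varphi(0)=0$ and, by (i), $\nabla\varphi(0)=0$. Hence $\varphi\le0$. On the other hand, for small $t$ in the chosen sequence, each nonzero component of $\xi$ has the same sign as the corresponding component of $\xi_t$, and therefore of $y_t$. Since $(\lambda,\mu)\ne0$, we get $\varphi(tv_t)>0$, a contradiction. $\square$

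The Abadie and Guignard type conditions of [6, Section 5] are not treated here.

## 5. CONCLUDING REMARKS

We obtained the second order John type rule from the first order stationarity of one penalty function. The structure of the positive orthant played almost no role, which bears on the question about other ordering cones raised at the end of [6].

Let the ordering be given by the interior of a closed convex cone $C\subseteq\mathbb R^\ell$ with $\operatorname{int}C\ne\emptyset$. Take $K:=(-C)\times(-\mathbb R^p_+)\times\{0\}$ and $e:=(c,0,0)$ with $c\in\operatorname{int}C$, and let $y^+$ be $y$ minus its projection onto $K$. For any closed convex cone $K$, the relations (4) hold and $\|y^+\|^2$ is differentiable with gradient $2y^+$ (see [16]). Thus the proof of Theorem 3.1 applies, provided that $\nabla f(\bar x)d\in-C$ replaces $\nabla f(\bar x)d\le0$ in the definition of a descent direction. It gives $\theta$ in the dual cone of $C$, and the first part of (iv) becomes $\theta\nabla f(\bar x)d=0$.

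Second order conditions for general ordering cones are already known, even in Banach spaces [11]. Our argument uses finite dimensionality, both for the existence of $v_t$ and for the convergence of $\xi_t$ to a nonzero vector. Is there an equally short proof in the infinite dimensional setting?
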